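# Limits of the proximal average for saddle functions: when the arithmetic average is recovered, and what happens otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goebel's two-parameter proximal average is studied as both parameters tend to 0, for finitely many proper and closed saddle functions on $\mathbb R^m\times\mathbb R^n$ whose domains have a common point. A necessary and sufficient condition for convergence is given, and the domains that force convergence are characterized. For all other domains, every sequence of continuous operations that recovers the arithmetic average where it is unambiguous must diverge for some data. Divergence is also classified. Up to a change of parameters and a vanishing error, the divergent proximal averages are exactly the divergent continuous monotone families of saddle functions with domains in a product of two hyperplanes. In particular, along any prescribed continuous curve of parameters tending to 0, every order-bounded continuum of such saddle functions occurs as the set of cluster points.

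## 1 Introduction

The proximal average of convex functions, introduced in [5] and developed in [4], is self-dual and tends to the arithmetic average when its parameter tends to 0. Neither property needs a constraint qualification. Goebel [8] defined a proximal average for saddle functions, with a parameter $\mu$ for the convex variable and a parameter $\eta$ for the concave one. He proved that it is self-dual, and suggested that further properties could be carried over from the convex case by partial conjugacy.

This paper determines how much of the limit property carries over when the domains have a common point. The average decreases in $\mu$ and increases in $\eta$, so the monotonicity behind the convex result gives only two iterated limits. Theorem 3.1 says when these agree. Theorem 3.2 gives the exact constraint qualification, and shows that no other continuous averaging scheme can do without it. Theorem 3.3 and Corollary 3.4 describe all the ways in which convergence fails. For instance, there are two saddle functions, both with a saddle point at the origin and saddle value 0, whose averages with $\mu=\eta\to0$ cluster at *every* proper and closed saddle function on $\mathbb R^{m-1}\times\mathbb R^{n-1}$ with that property.

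The closest earlier results give sufficient conditions. McLinden [9] studied sums of saddle functions when the relative interiors of the domains meet. Simons and Zălinescu [13] computed the conjugate of a partial inf-convolution under a condition on one variable only. For two functions satisfying that condition, their formula amounts to the equality of our iterated limits. Limits of regularized sums and compositions of monotone operators, which are closely related to the resolvent average of [3], are identified in [2] and [7] under maximality or qualification assumptions. The convex case is treated further in [6].

Two of the underlying phenomena are also known. The ambiguity of a saddle function at a corner of its domain is described in [11, Section 34]. The dependence of a limit on the ratio of a primal and a dual regularization parameter was found in [14], for the values of semidefinite programs with a duality gap.

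## 2 Background

### 2.1 Convex functions and their envelopes

Let $\Gamma(\mathbb R^d)$ be the set of proper, lower semicontinuous (lsc), and convex functions on $\mathbb R^d$. Let $j=\frac12|\cdot|^2$, let $\#$ denote inf-convolution, and let $\iota_0$ be the indicator function of the origin. The Moreau envelope of $f\in\Gamma(\mathbb R^d)$ is $ef=f\,\#\,j$. By [10], $f\mapsto ef$ is a bijection onto the set $\mathcal E$ of finite convex functions $E$ for which $j-E$ is convex, and
$$(ef)^*=f^*+j,\qquad ef+e(f^*)=j. \tag{1}$$
Hence $f\le g$ if and only if $ef\le eg$.

The set $\mathcal E$ is convex and closed under finite pointwise limits. In $\mathcal E$, pointwise convergence is locally uniform and pointwise bounded sets are relatively compact [11, Theorems 10.8, 10.9]. This convergence is metrized by
$$\operatorname{dist}(E,E')=\sum_{k\ge1}2^{-k}\min\Big\{1,\max_{|w|\le k}|E(w)-E'(w)|\Big\}.$$
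It corresponds to epi-convergence in $\Gamma(\mathbb R^d)$; see [12, Theorem 7.37].

### 2.2 Saddle functions

Saddle functions $h(x,y)$ are convex in $x\in\mathbb R^m$ and concave in $y\in\mathbb R^n$, where $m,n\ge1$. Let $\mathcal S$ be the set of equivalence classes of proper and closed saddle functions. We use the same letter for a class and for its members. Passing to the *convex parent*
$$f(x,q)=\sup_y\{h(x,y)+\langle q,y\rangle\}$$
is a bijection from $\mathcal S$ onto $\Gamma(\mathbb R^{m+n})$. The greatest and the least members of the class are
$$\overline h(x,y)=\inf_q\{f(x,q)-\langle q,y\rangle\},\qquad \underline h(x,y)=\sup_p\{\langle p,x\rangle-f^*(p,y)\}.$$
The domain of $h$ is $C\times D$, where $C$ is the projection of $\operatorname{dom}f$ on the variable $x$ and $D$ is the projection of $\operatorname{dom}f^*$ on the variable $y$. We use the following facts from [11, Section 34].

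**(S1)** If $x\notin C$ then $\overline h(x,\cdot)\equiv\infty$. If $y\notin D$ then $\underline h(\cdot,y)\equiv-\infty$.

**(S2)** If $x\in\operatorname{ri}C$, then $\underline h(x,\cdot)=\overline h(x,\cdot)$ is proper and upper semicontinuous (usc), with effective domain $D$. If $x\in C$, the effective domain of $\overline h(x,\cdot)$ lies between $D$ and $\operatorname{cl}D$. The symmetric statements hold for fixed $y$.

**(S3)** A class is determined by its *kernel*, which is its restriction to $\operatorname{ri}C\times\operatorname{ri}D$. Every finite saddle function on a product of nonempty relatively open convex sets is a kernel.

Write $E[h]=ef$. We give $\mathcal S$ the metric and the pointwise order of $\mathcal E$. Thus $h\le k$ means $\overline h\le\overline k$, and convergence is epi-convergence of the parents, as in [1]. A subset of $\mathcal S$ is *order-bounded* if it lies between two elements of $\mathcal S$. Such a subset is relatively compact. Applying (1) to $f(x,\cdot)$ gives
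$$E[h](u,v)=\inf_{x\in\operatorname{ri}C}\ \sup_{y\in\operatorname{ri}D}\{h(x,y)+j(x-u)+\langle v,y\rangle-j(y)\}. \tag{2}$$
Relative interiors suffice here, because a convex function has the same infimum over its domain as over the relative interior of its domain.

### 2.3 Proximal average for saddle functions

Fix $r\ge2$ and $\lambda_1,\dots,\lambda_r>0$ with $\sum\lambda_i=1$. For $\mathbf x=(x_1,\dots,x_r)$, put
$$\bar x=\sum\lambda_ix_i,\qquad V(\mathbf x)=\sum\lambda_ij(x_i-\bar x).$$
Let $\mathbf h=(h_1,\dots,h_r)\in\mathcal S^r$ have convex parents $f_i$, and let $\mu,\eta>0$. By [8, Theorem 3.3], the proximal average $\mathcal P_{\mu,\eta}(\mathbf h)\in\mathcal S$ has the convex parent
$$F_{\mu,\eta}(x,q)=\inf_{\bar x=x,\ \bar q=q}\Big\{\sum\lambda_if_i(x_i,q_i)+\mu^{-1}V(\mathbf x)+\eta V(\mathbf q)\Big\}. \tag{3}$$
By the same theorem, $F_{\mu,\eta}^*$ is given by (3) with $f_i^*,\mu^{-1},\eta^{-1}$ in place of $f_i,\mu,\eta$. The envelope of (3) is
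$$E_{\mu,\eta}(u,v)=\inf_{\mathbf x,\mathbf q}\Big\{\sum\lambda_if_i(x_i,q_i)+\mu^{-1}V(\mathbf x)+\eta V(\mathbf q)+j(\bar x-u)+j(\bar q-v)\Big\}. \tag{4}$$
The function minimized in (4) is proper, lsc, and strongly convex, so the infimum is attained. Two consequences of these formulas will be used.

*Symmetry.* The function $h^\sharp(y,x)=-h(x,y)$ has the convex parent $(y,p)\mapsto f^*(p,y)$. By (1), $h\mapsto h^\sharp$ is an order-reversing homeomorphism. Moreover, $\mathcal P_{\mu,\eta}(\mathbf h)^\sharp=\mathcal P_{\eta,\mu}(\mathbf h^\sharp)$.

*Continuity in $\mathbf h$.* For $J(x,q)=\mu^{-1}j(x)+\eta j(q)$, formula (3) gives $F_{\mu,\eta}\,\#\,J=\sum\lambda_i(f_i\,\#\,J)$. After a linear change of variables, these are Moreau envelopes. Hence $\mathcal P_{\mu,\eta}:\mathcal S^r\to\mathcal S$ is continuous.

## 3 Limits of the proximal average

Throughout this section, $C_i\times D_i$ is the domain of $h_i$, and
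$$C=\bigcap C_i,\qquad D=\bigcap D_i.$$
The family $\mathbf h$ is *overlapping* if $C$ and $D$ are nonempty.

### 3.1 Definitions and main results

For an overlapping family, the sums
$$\underline a=\sum\lambda_i\underline h_i,\qquad \overline a=\sum\lambda_i\overline h_i$$
do not involve $\infty-\infty$ on $(C\times\mathbb R^n)\cup(\mathbb R^m\times D)$, and they are finite on $C\times D$. Call $\mathbf h$ *unambiguous* if $\underline a=\overline a$ on each of the sets
$$\operatorname{ri}C\times\operatorname{ri}D,\qquad \operatorname{ri}C\times(\mathbb R^n\setminus\operatorname{cl}D),\qquad(\mathbb R^m\setminus\operatorname{cl}C)\times\operatorname{ri}D. \tag{5}$$
In that case, the *arithmetic average* of $\mathbf h$ is the class whose kernel is $\sum\lambda_ih_i$ on $\operatorname{ri}C\times\operatorname{ri}D$.

**Theorem 3.1** *Let $\mathbf h$ be overlapping. The limits*
$$h^-=\lim_{\mu\downarrow0}\lim_{\eta\downarrow0}\mathcal P_{\mu,\eta}(\mathbf h),\qquad h^+=\lim_{\eta\downarrow0}\lim_{\mu\downarrow0}\mathcal P_{\mu,\eta}(\mathbf h)$$
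*exist in $\mathcal S$. One has $h^-=\underline a$ on $\mathbb R^m\times\operatorname{ri}D$ and $h^+=\overline a$ on $\operatorname{ri}C\times\mathbb R^n$. As $(\mu,\eta)\to(0,0)$, every cluster point of $\mathcal P_{\mu,\eta}(\mathbf h)$ lies between $h^-$ and $h^+$. Convergence holds if and only if $\mathbf h$ is unambiguous, and then the limit is the arithmetic average.*

The next result identifies the domains on which convergence is automatic. Its part (c) shows that no continuous modification of the proximal average, self-dual or not, does better.

**Theorem 3.2** *Let $C_i\times D_i$ be the domains of an overlapping family, and let $\mathcal D\subset\mathcal S^r$ consist of all families with exactly these domains. The following are equivalent.*

*(a) For every $i$, either $C\cap\operatorname{ri}C_i\ne\emptyset$ or $D\cap\operatorname{ri}D_i\neq\emptyset$.*

*(b) For every $\mathbf h\in\mathcal D$, the average $\mathcal P_{\mu,\eta}(\mathbf h)$ converges as $(\mu,\eta)\to(0,0)$.*

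*(c) There are continuous mappings $M_\nu:\mathcal D\to\mathcal S$, $\nu=1,2,\dots$, such that $M_\nu(\mathbf h)$ converges for every $\mathbf h\in\mathcal D$, and the limit is the arithmetic average whenever $\mathbf h$ is unambiguous.*

In particular, if (a) fails, then along any given sequence $(\mu_\nu,\eta_\nu)\to(0,0)$ the proximal averages of some $\mathbf h\in\mathcal D$ diverge.

To describe divergence, call $G:[0,1]^2\setminus\{(0,0)\}\to\mathcal S$ a *profile* if it is continuous, nonincreasing in the first argument, and nondecreasing in the second. A profile is order-bounded, by $G(1,0)$ and $G(0,1)$. For affine hyperplanes $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$, let $\mathcal S(X\times Y)$ be the set of classes with domain contained in $X\times Y$. The *indicator* of $X\times Y$ is the class whose kernel is 0 on $X\times Y$.

**Theorem 3.3** *In both statements, $(\mu,\eta)\to(0,0)$ with $\mu,\eta>0$.*

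*(a) If $\mathbf h$ is overlapping and $\mathcal P_{\mu,\eta}(\mathbf h)$ does not converge, then there are hyperplanes $X,Y$ and a profile $G$ with values in $\mathcal S(X\times Y)$ such that*
$$\operatorname{dist}\big(\mathcal P_{\mu,\eta}(\mathbf h),G(\mu,\eta)\big)\to0.$$

*(b) Conversely, for any hyperplanes $X,Y$ and any profile $G$ with values in $\mathcal S(X\times Y)$, there are an overlapping family $\mathbf h$ and an increasing homeomorphism $\rho$ of $[0,1]$ such that*
$$\operatorname{dist}\big(\mathcal P_{\rho(\mu),\rho(\eta)}(\mathbf h),G(\mu,\eta)\big)\to0.$$
*One can take $h_2,\dots,h_r$ to be the indicator of $X\times Y$.*

A *schedule* is a continuous curve $(\mu(t),\eta(t))\in(0,1]^2$, $t\ge0$, that tends to $(0,0)$ as $t\to\infty$. For cluster sets along a schedule, no change of parameters is needed.

**Corollary 3.4** *Fix a schedule. A set $\mathcal K\subset\mathcal S$ is the set of cluster points of $\mathcal P_{\mu(t),\eta(t)}(\mathbf h)$, as $t\to\infty$, for some overlapping family $\mathbf h$ if and only if*

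- *$\mathcal K$ is a singleton, or*
- *$\mathcal K$ is a nonempty, compact, connected, and order-bounded subset of $\mathcal S(X\times Y)$ for some hyperplanes $X,Y$.*

The proof shows that a single family can serve all the schedules $\eta=c\mu^p$, with $c,p>0$, at once.

For an extreme example, let $X$ and $Y$ pass through the origin. Let $\mathcal K$ consist of all classes in $\mathcal S(X\times Y)$ that have a saddle point at the origin and saddle value 0. For the convex parent, this means $0\le f\le\iota_0$. So $\mathcal K$ is order-bounded and corresponds to a compact convex subset of $\mathcal E$, and Corollary 3.4 applies. The functions $h_i$ constructed below then also have a saddle point at the origin and saddle value 0.

The dependence on the schedule can be seen in an explicit example. Take $r=2$, $x=(s,\xi)\in\mathbb R^2$, and $y\in\mathbb R$. Let $h_2$ be the indicator of $\{s=0\}\times\{0\}$, and let $h_1$ have the kernel
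$$h_1(s,\xi;y)=\frac{\xi^2y}{s+y},\qquad s>0,\ y>0.$$
The convex parents are $f_2=\iota_0(s)$ and
$$f_1(s,\xi,q)=\big(|\xi|-\sqrt{-sq}\big)_+^2\quad\text{if }s\ge0\ge q,\qquad f_1=\infty\quad\text{otherwise}.$$
On $C\times D$ one has $\underline a=0$ and $\overline a=\lambda_1\xi^2$.

Let $\eta=\gamma^2\mu$ with $\gamma>0$ fixed. In (4), substitute $s_1=\sigma\sqrt\mu$ and $q_1=-\theta/\sqrt\eta$. At minimizers, $\sigma,\theta,\xi_1,\bar q$ stay bounded and $\xi_1-\xi_2\to0$. Hence $E_{\mu,\eta}(s_0,\xi_0,v)$ tends to
$$j(s_0)+\min_{\xi\in\mathbb R,\ \sigma,\theta\ge0}\Big\{\lambda_1\Big[\big(|\xi|-\sqrt{\sigma\theta/\gamma}\big)_+^2+\frac{\lambda_2\sigma^2}2+\frac{\theta^2}{2\lambda_2}\Big]+j(\xi-\xi_0)\Big\}.$$
For a fixed product $\sigma\theta=\gamma w^2$, the two fractions have least sum $\gamma w^2$. Minimizing over $w\ge0$ shows that the limit of the proximal averages has domain $C\times D$ and kernel
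$$\lambda_1\frac{\gamma}{1+\gamma}\,\xi^2 .$$
So each ray in the $(\mu,\eta)$ plane gives a different limit.

### 3.2 Proof of Theorems 3.1 and 3.2

**Lemma 3.5** *If $\mathbf h$ is overlapping, then $(\mu,\eta)\mapsto\mathcal P_{\mu,\eta}(\mathbf h)$ extends from $(0,1]^2$ to a profile.*

**Proof.** Define $E_{\mu,0}$ by (4) with $\eta=0$. Pick $y_0\in D$. There are $p_i$ and $c$ such that
$$f_i(x,q)\ge\langle p_i,x\rangle+\langle y_0,q\rangle-c. \tag{6}$$
So the expression in (4) is at least
$$\Big[\sum\lambda_i\langle p_i,x_i\rangle+\mu^{-1}V(\mathbf x)+j(\bar x-u)\Big]+\big[\langle y_0,\bar q\rangle+j(\bar q-v)\big]-c.$$
Both brackets are bounded below, and hence $E_{\mu,0}$ is finite.

Fix $(u,v)$. As a function of $(\mu^{-1},\eta)\in(0,\infty)\times[0,\infty)$, the value $E_{\mu,\eta}(u,v)$ is a finite-valued infimum of nondecreasing affine functions. It is therefore nondecreasing, concave, usc, and continuous where $\eta>0$. It is also lsc where $\eta=0$, because $E_{\mu,\eta}\ge E_{\mu,0}$ and the latter is concave, hence continuous, in $\mu^{-1}$.

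This gives a continuous monotone extension to $\mu>0$, $\eta\ge0$. Symmetry gives one to $\mu\ge0$, $\eta>0$. □

**Proof of Theorem 3.1.** By Lemma 3.5,
$$\mathcal P_{\mu,0}(\mathbf h)\le\mathcal P_{\mu,\eta}(\mathbf h)\le\mathcal P_{0,\eta}(\mathbf h).$$
The outer terms are monotone and order-bounded, so they converge to classes $h^-$ and $h^+$. All cluster points lie between these two classes, which are cluster points themselves. Thus convergence is equivalent to $h^-=h^+$.

We identify $h^+$. Fix $\eta>0$. As $\mu\downarrow0$, the functions minimized in (4) increase, and they have compact sublevel sets. Hence $E_{0,\eta}$ is given by (4) with the term $\mu^{-1}V(\mathbf x)$ replaced by the constraint $x_1=\dots=x_r$. Taking the infimum over $\eta$ gives $E[h^+]=\phi\,\#\,j$, where
$$\phi(x,q)=\inf_{\bar q=q}\sum\lambda_if_i(x,q_i).$$
The function $\phi$ is convex. It has an affine minorant by (6), and its domain projects onto $C$. So the convex parent of $h^+$ is $\operatorname{cl}\phi$, and the domain $C^+\times D^+$ of $h^+$ satisfies $C\subset C^+\subset\operatorname{cl}C$.

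If $x\in\operatorname{ri}C$, then $\{x\}\times\mathbb R^n$ meets $\operatorname{ri}\operatorname{dom}\phi$. Consequently $(\operatorname{cl}\phi)(x,\cdot)=\operatorname{cl}(\phi(x,\cdot))$; see [11, Theorems 6.6, 7.5]. For such $x$ and all $y$,
$$h^+(x,y)=\inf_q\{\phi(x,q)-\langle q,y\rangle\}=\overline a(x,y).$$
By (S2), for any $x\in\operatorname{ri}C$,
$$D^+=\{y:\overline a(x,y)>-\infty\},\qquad D\subset D^+\subset\bigcap\operatorname{cl}D_i. \tag{7}$$
By symmetry, $h^-=\underline a$ on $\mathbb R^m\times\operatorname{ri}D$, and the domain $C^-\times D^-$ of $h^-$ satisfies
$$D\subset D^-\subset\operatorname{cl}D,\qquad C\subset C^-\subset\bigcap\operatorname{cl}C_i. \tag{8}$$

By (S1), $\underline a=-\infty$ on the second set in (5), and $\overline a=\infty$ on the third. So $\mathbf h$ is unambiguous if and only if
$$\underline a=\overline a\ \text{ on }\operatorname{ri}C\times\operatorname{ri}D,\qquad D^+\subset\operatorname{cl}D,\qquad C^-\subset\operatorname{cl}C. \tag{9}$$
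These conditions say exactly that $h^-$ and $h^+$ have the same kernel, which is then the kernel of the arithmetic average. Now (S3) completes the proof. □

**Proof of Theorem 3.2.** (a)⇒(b). By (a) and [11, Corollary 6.5.2], for each $i$ either $\operatorname{ri}C\subset\operatorname{ri}C_i$ or $\operatorname{ri}D\subset\operatorname{ri}D_i$. The first condition in (9) then follows from (S2).

Take $y\in D^+$ and $y_0\in\operatorname{ri}D$. If $\operatorname{ri}C\subset\operatorname{ri}C_i$, then $y\in D_i$ by (7) and (S2). Otherwise $y_0\in\operatorname{ri}D_i$, while $y\in\operatorname{cl}D_i$. In both cases $(1-t)y_0+ty\in D_i$ for $0\le t<1$. Thus $y\in\operatorname{cl}D$, which is the second condition in (9). The third is symmetric.

(b)⇒(c). Take $M_\nu=\mathcal P_{1/\nu,1/\nu}$ and use Theorem 3.1.

(c)⇒(a). We use Baire's theorem, as in the classical condensation of singularities. Suppose that (a) fails for $i=1$. By [11, Theorem 11.6], there is an affine function $s(x)$ that vanishes on $C$ and is positive on $\operatorname{ri}C_1$. Likewise, there is an affine function $t(y)$ that vanishes on $D$ and is positive on $\operatorname{ri}D_1$.

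By (S2), there are $c_i\in\Gamma(\mathbb R^m)$ and $d_i\in\Gamma(\mathbb R^n)$ with domains exactly $C_i$ and $D_i$. Let $k_i$ be the class of $c_i(x)-d_i(y)$. Its convex parent is $c_i(x)+d_i^*(q)$.

Let $\Omega_0$ be the set of functions on $[0,\infty)^2$ of the form
$$\omega(s,t)=\frac{\varphi(t)}{\psi(s)+\varphi(t)},$$
where $\varphi,\psi$ are continuous, concave, and nondecreasing on $[0,\infty)$, are positive on $(0,\infty)$, and satisfy $\varphi(0)+\psi(0)>0$. Let $\Omega$ be the closure of $\Omega_0$ under locally uniform convergence on the *open* quadrant $(0,\infty)^2$. The space $\Omega$ is completely metrizable. Its elements take values in $[0,1]$, are convex and nonincreasing in $s$, and are concave and nondecreasing in $t$.

Replace $\psi(s)$ by $\min\{\psi(s),s/\varepsilon\}$ and $\varphi$ by $\varphi+\varepsilon$, and let $\varepsilon\downarrow0$. This shows that the $\omega\in\Omega_0$ with $\omega(0,0)=1$ are dense in $\Omega$. Exchanging the roles of $\varphi$ and $\psi$ shows that those with $\omega(0,0)=0$ are dense too.

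For $\omega\in\Omega$, let $k^\omega$ be the class with kernel
$$c_1(x)-d_1(y)+\omega(s(x),t(y)),\qquad (x,y)\in\operatorname{ri}C_1\times\operatorname{ri}D_1. \tag{10}$$
By (2), $k_1\le k^\omega\le k_1+1$. So $k^\omega$ has domain $C_1\times D_1$, and $\mathbf h^\omega=(k^\omega,k_2,\dots,k_r)$ belongs to $\mathcal D$.

*The mapping $\omega\mapsto k^\omega$ is continuous.* Let $\omega_\nu\to\omega$ and fix $s>0$. For $0<t\le\varepsilon$, monotonicity gives
$$\omega_\nu(s,t)-\omega(s,t)\le\omega_\nu(s,\varepsilon)-\omega(s,0+).$$
Together with locally uniform convergence, this yields
$$\limsup_\nu\ \sup_{0<t\le T}\big(\omega_\nu(s,t)-\omega(s,t)\big)\le0\qquad\text{for every }T>0.$$
Since $0\le\omega\le1$, the supremum in (2) can be restricted to a bounded set independent of $\omega$. For each $x\in\operatorname{ri}C_1$, that supremum is therefore usc in $\omega$. Hence so is the infimum $E[k^\omega](u,v)$. The same argument applies to $(k^\omega)^\sharp$, as $-\omega$ is bounded and nondecreasing in $s$. By (1), it shows that $E[k^\omega](u,v)$ is lsc in $\omega$.

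*For $\omega\in\Omega_0$, the family $\mathbf h^\omega$ is unambiguous.* Here $\omega$ is continuous on the closed quadrant. Use (10) on all of $C_1\times D_1$. Assign the value $\infty$ when $x\notin C_1$, $y\in D_1$, and the value $-\infty$ when $x\in C_1$, $y\notin D_1$. The result is lsc in $x$ for $y\in D_1$ and usc in $y$ for $x\in C_1$. Its two extensions to the remaining points, by $-\infty$ and by $\infty$, are thus partial closures of each other. So they are the least and the greatest members of $k^\omega$ [11, Section 34]. They agree on $(C_1\times\mathbb R^n)\cup(\mathbb R^m\times D_1)$, and the corresponding statement holds for each $k_i$. Hence $\mathbf h^\omega$ is unambiguous. Its arithmetic average is that of $(k_1,\dots,k_r)$ plus the constant $\lambda_1\omega(0,0)$.

Now let $M_\nu$ be as in (c). The functions $v_\nu(\omega)=E[M_\nu(\mathbf h^\omega)](0,0)$ are continuous on $\Omega$. For $\omega\in\Omega_0$ they converge to $v+\lambda_1\omega(0,0)$, where $v$ is a constant. For every $N$, the sets
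$$\bigcup_{\nu\ge N}\{v_\nu<v+\lambda_1/3\},\qquad\bigcup_{\nu\ge N}\{v_\nu>v+2\lambda_1/3\}$$
are therefore open and dense in $\Omega$. By Baire's theorem, some $\omega$ lies in all of them. Then $M_\nu(\mathbf h^\omega)$ diverges, contrary to (c). □

### 3.3 A key proposition

Rigid motions of $\mathbb R^m$ and of $\mathbb R^n$ change convex parents by a rigid motion and a linear term. They act on $\mathcal S$ by order-preserving homeomorphisms, and by (3) they commute with $\mathcal P_{\mu,\eta}$. All families of classes in Theorem 3.3 and Corollary 3.4 lie in compact sets, on which these homeomorphisms are uniformly continuous. So we may assume that $X$ and $Y$ are the hyperplanes on which the first coordinate vanishes.

Write $x=(s,x')$, $q=(\tau,q')$, and $z=(x',q')\in\mathbb R^d$, where $d=m+n-2$. A class belongs to $\mathcal S(X\times Y)$ exactly when its convex parent is infinite for $s\neq0$ and does not depend on $\tau$. The parent and its envelope then have the forms
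$$\iota_0(s)+g(z)\quad\text{and}\quad j(s)+eg(z),\qquad g\in\Gamma(\mathbb R^d). \tag{11}$$
If $d=0$, then $g$ is a real number. The indicator of $X\times Y$ has the convex parent $\iota_0(s)+\iota_0(q')$.

The following construction stores a whole array of functions $g$ in one saddle function. The parameter $\mu$ selects the row and $\eta$ selects the column.

**Proposition 3.6** *Let $g_{k,l}\in\Gamma(\mathbb R^d)$, $k,l\ge1$, be nondecreasing in $k$ and nonincreasing in $l$. Suppose that $g_{k,l}\ge b$ and $g_{k,l}(z_0)\le M$ for an affine function $b$, a point $z_0$, and a number $M$. Let*
$$\delta_1=1,\qquad 0<\delta_k\le k^{-6}\delta_{k-1}\quad(k\ge2). \tag{12}$$
*Then there is an overlapping family $\mathbf h$, with $h_2,\dots,h_r$ the indicator of $X\times Y$, such that for every $w=(s_0,\tau_0,\zeta)$,*
$$j(s_0)+eg_{k-1,l+2}(\zeta)-o(1)\ \le\ E_{\mu,\eta}(w)\ \le\ j(s_0)+eg_{k+1,l}(\zeta)+o(1). \tag{13}$$
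*The errors tend to 0 as $\min\{k,l\}\to\infty$, uniformly in $\mu\in[\delta_{k+1},\delta_k]$ and $\eta\in[\delta_{l+1},\delta_l]$.*

**Proof.** Let $L=|\nabla b|$ and $\tilde g_{k,l}=g_{k,l}\,\#\,(L+\min\{k,l\})|\cdot|$. These functions are finite and convex, and
$$b\le\tilde g_{k,l}\le g_{k,l},\qquad \tilde g_{k,l}(z)\le M+(L+\min\{k,l\})|z-z_0|. \tag{14}$$
The convex functions $eg_{k,l}$ lie between $eb$ and $M+j(\cdot-z_0)$. So their gradients at $\zeta$ are bounded uniformly in $k,l$. Since $e\tilde g_{k,l}=eg_{k,l}\,\#\,(L+\min\{k,l\})|\cdot|$, it follows that
$$e\tilde g_{k,l}(\zeta)=eg_{k,l}(\zeta)\qquad\text{when }\min\{k,l\}\text{ is large}. \tag{15}$$

Define
$$\Phi(s,\tau,z)=\max\Big\{b(z),\ \sup_{k',l'\ge1}\Big[\tilde g_{k',l'}(z)-\frac{s}{\sqrt{\delta_{k'}}}-\tau\sqrt{\delta_{l'}}\Big]\Big\}. \tag{16}$$
This function is lsc and convex, with $\Phi\ge b$ and $\Phi(0,0,z_0)\le M$. Let $h_1$ have the convex parent
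$$f_1(x,q)=\lambda_1^{-1}\Phi(s,\tau,x',\lambda_1q').$$
The set $C_1$ meets $X$, because $f_1$ is finite at a point with $s=0$. The set $D_1$ meets $Y$, because $f_1$ has an affine minorant independent of $\tau$. So $\mathbf h$ is overlapping.

Formula (4) says that $E_{\mu,\eta}(w)$ is the minimum of
$$\Phi(s_1,\tau_1,x_1',\bar q')+\mu^{-1}V(\mathbf x)+\eta V(\mathbf q)+j(\bar s-s_0)+j(\bar\tau-\tau_0)+j\big((\bar x',\bar q')-\zeta\big) \tag{17}$$
subject to $s_i=0$ and $q_i'=0$ for $i\ge2$.

*Upper bound.* Let $z=(x',q')$ minimize $g_{k+1,l}+j(\cdot-\zeta)$. Then $z=\zeta-\nabla eg_{k+1,l}(\zeta)$ is bounded uniformly in $k,l$. Choose
$$x_i'=x'\ \text{ for all }i,\qquad q_1'=q'/\lambda_1,\qquad s_1=\frac{\sqrt{\delta_{k+1}}}{k},\qquad\tau_1=\frac1{l\sqrt{\delta_l}},$$
and choose $\tau_2=\dots=\tau_r$ so that $\bar\tau=\tau_0$. Then $s_1^2/\mu\le k^{-2}$ and $\eta\tau_1^2\le l^{-2}$. Hence $\mu^{-1}V(\mathbf x)$, $\eta V(\mathbf q)$, and $\bar s$ tend to 0.

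Consider the bracket in (16) at $(s_1,\tau_1,z)$. By (12) and (14):

- If $k'\ge k+2$, then $s_1/\sqrt{\delta_{k'}}\ge k'^3/k\ge k'^2$. The bracket is at most $M+(L+k')|z-z_0|-k'^2$.
- If $l'\le l-1$, then $\tau_1\sqrt{\delta_{l'}}\ge l^2$. The bracket is at most $M+(L+l)|z-z_0|-l^2$.
- If $k'\le k+1$ and $l'\ge l$, the bracket is at most $g_{k+1,l}(z)$, by monotonicity of the array.

For large $k$ and $l$, the first two bounds are below $b(z)$, and $b(z)\le g_{k+1,l}(z)$. Thus $\Phi(s_1,\tau_1,z)\le g_{k+1,l}(z)$, which proves the upper bound in (13).

*Lower bound.* Take a minimizer of (17) and put $z=(x_1',\bar q')$. By the upper bound, the minimum is bounded above. Also,
$$\Phi(s_1,\tau_1,z)\ge b(z),\qquad |x_1-\bar x|^2\le2V(\mathbf x)/\lambda_1,\qquad\mu\le1.$$
So the quadratic terms in (17) dominate the affine term $b(z)$. Hence $\bar x$, $\bar q$, $\mu^{-1}V(\mathbf x)$, and $\eta V(\mathbf q)$ are bounded.

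Consequently $x_i-\bar x=O(\sqrt\mu)$ and $\tau_1=O(1/\sqrt\eta)$. As $s_2=0$, both $s_1$ and $\bar s$ are $O(\sqrt\mu)$. Therefore
$$\frac{s_1}{\sqrt{\delta_{k-1}}}=O\Big(\sqrt{\delta_k/\delta_{k-1}}\Big)\to0,\qquad\tau_1\sqrt{\delta_{l+2}}=O\Big(\sqrt{\delta_{l+2}/\delta_{l+1}}\Big)\to0.$$
Keeping only the term $(k',l')=(k-1,l+2)$ in (16) gives
$$E_{\mu,\eta}(w)\ge\tilde g_{k-1,l+2}(z)+j(z-\zeta)+j(s_0)-o(1)\ge e\tilde g_{k-1,l+2}(\zeta)+j(s_0)-o(1).$$
Now (15) yields the lower bound in (13). □

If $b=0$, $z_0=0$, and $M=0$, then $0\le f_i\le\iota_0$ for every $i$. So every $h_i$ has a saddle point at the origin and saddle value 0.

### 3.4 Proof of Theorem 3.3 and Corollary 3.4

Define $\pi:\mathcal S\to\mathcal S(X\times Y)$ by
$$E[\pi h](s,\tau,z)=j(s)+E[h](0,0,z).$$
By the description of $\mathcal E$ and by (11), $\pi$ is well-defined, continuous, and order-preserving. It is the identity on $\mathcal S(X\times Y)$.

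**Proof of Theorem 3.3.** (a) By Theorem 3.2, there is an $i$ such that $C\cap\operatorname{ri}C_i$ and $D\cap\operatorname{ri}D_i$ are both empty. An interior point of $\bigcap_k\operatorname{cl}C_k$ would be interior to every $C_k$, so there is none. Thus this convex set lies in a hyperplane $X$. Likewise, $\bigcap_k\operatorname{cl}D_k$ lies in a hyperplane $Y$.

Every cluster point of $\mathcal P_{\mu,\eta}(\mathbf h)$ lies between $h^-$ and $h^+$. So its domain lies in $C^-\times D^+$, which is contained in $X\times Y$ by (7) and (8). By Lemma 3.5, $G(\mu,\eta)=\pi\mathcal P_{\mu,\eta}(\mathbf h)$ is a profile. Since $\pi$ is continuous and fixes every cluster point, compactness gives the conclusion.

(b) For each $i\ge1$, the profile $G$ is uniformly continuous on the compact set where $\max\{\mu,\eta\}\ge1/(i+1)$. Subdivide each interval $[1/(i+1),1/i]$ finely enough. This gives $1=\sigma_1>\sigma_2>\dots\to0$ and $\varepsilon_k\to0$ with the following property:

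($\ast$) Moving one argument of $G$ within $[\sigma_{k+1},\sigma_k]$, with the other fixed in $[0,1]$, moves the value of $G$ by at most $\varepsilon_k$.

Let $g_{k,l}$ correspond to $G(\sigma_k,\sigma_l)$ through (11). The array is nondecreasing in $k$ and nonincreasing in $l$. The bound $G(1,0)$ provides $b$, and the bound $G(0,1)$ provides $z_0$ and $M$.

Take *any* sequence satisfying (12), and let $\mathbf h$ be given by Proposition 3.6. Let $\rho(0)=0$ and $\rho(\sigma_k)=\delta_k$, with $\rho$ affine between consecutive points $\sigma_k$.

Consider a sequence $(\mu,\eta)\to(0,0)$ along which $G(\mu,\eta)$ converges. Choose $k,l$ with $\mu\in[\sigma_{k+1},\sigma_k]$ and $\eta\in[\sigma_{l+1},\sigma_l]$. By ($\ast$), the classes $G(\sigma_{k-1},\sigma_{l+2})$ and $G(\sigma_{k+1},\sigma_l)$ have the same limit as $G(\mu,\eta)$. By (13), so does $\mathcal P_{\rho(\mu),\rho(\eta)}(\mathbf h)$. The range of $G$ is relatively compact, and (b) follows. □

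**Proof of Corollary 3.4.** By Lemma 3.5, the averages of an overlapping family along a schedule form a continuous curve in a compact order interval. Its cluster set is therefore nonempty, compact, connected, and order-bounded. If it is not a singleton, Theorem 3.3(a) places it in some $\mathcal S(X\times Y)$, as that set is closed.

For the converse, a singleton $\{h\}$ is obtained from $h_1=\dots=h_r=h$. Now let $\mathcal K$ be as in the second alternative. We first build a profile whose cluster set along the diagonal is $\mathcal K$.

Identify classes with their envelopes, so that $\mathcal S(X\times Y)$ becomes a convex set of finite functions. Let $E^-\le E^+$ be order bounds for $\mathcal K$. After applying $\pi$, we may assume that they belong to $\mathcal S(X\times Y)$. Put $W=E^+-E^-$.

Any two points of the connected set $\mathcal K$ are joined by a finite chain in $\mathcal K$ with arbitrarily small steps. Running through finer and finer finite nets gives a sequence $K(1),K(2),\dots$ in $\mathcal K$ whose steps tend to 0 and whose cluster set is $\mathcal K$. Extend $K$ to $[1,\infty)$ by affine interpolation, and set
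$$H(\alpha)=\Big(1-\frac1\alpha\Big)K(\alpha)+\frac{E^-+E^+}{2\alpha}.$$
The cluster set of $H(\alpha)$ as $\alpha\to\infty$ is $\mathcal K$. The following inequalities hold pointwise, the last one for noninteger $\alpha$:
$$H-E^-\ge\frac W{2\alpha},\qquad E^+-H\ge\frac W{2\alpha},\qquad|H'|\le\Big(1-\frac1\alpha\Big)W+\frac{W}{2\alpha^2}\le W. \tag{18}$$

For $\mu,\eta\in(0,1]$, put $\alpha=1/\mu$, and let $\theta$ be the point of $[-1,1]$ nearest to $\alpha^2-\eta^{-2}$. Define
$$G(\mu,\eta)=\begin{cases}(1-\theta)H(\alpha)+\theta E^+&\text{if }\theta\ge0,\\ (1+\theta)H(\alpha)-\theta E^-&\text{if }\theta\le0.\end{cases}$$
This is nondecreasing in $\theta$, and hence in $\eta$. It is pointwise locally Lipschitz in $\alpha$. Where $|\theta|<1$, (18) gives, for almost every $\alpha$,
$$\frac{\partial G}{\partial\alpha}\ge2\alpha\cdot\frac W{2\alpha}-W=0.$$
Where $\theta=\pm1$, it equals $E^\pm$. So $G$ is nonincreasing in $\mu$. It extends continuously by $G(0,\eta)=E^+$ and $G(\mu,0)=E^-$. Thus $G$ is a profile with values in $\mathcal S(X\times Y)$, and $G(\mu,\mu)=H(1/\mu)$.

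Let $\Lambda$ be the range of the schedule. On $\Lambda$,
$$\min\{\mu,\eta\}\to0\quad\text{implies}\quad\max\{\mu,\eta\}\to0. \tag{19}$$
In the proof of Theorem 3.3(b), we can therefore choose the numbers $\delta_k$ inductively so that, in addition to (12),
$$(\mu,\eta)\in\Lambda,\quad\min\{\mu,\eta\}\le\delta_{k+1}\quad\Longrightarrow\quad\max\{\mu,\eta\}<\delta_k.$$
Then, for $(\mu,\eta)\in\Lambda$, the numbers $\rho^{-1}(\mu)$ and $\rho^{-1}(\eta)$ lie in the same or in adjacent intervals $[\sigma_{k+1},\sigma_k]$. By Theorem 3.3(b) and ($\ast$),
$$\operatorname{dist}\Big(\mathcal P_{\mu(t),\eta(t)}(\mathbf h),\ H\big(1/\rho^{-1}(\mu(t))\big)\Big)\to0.$$
The argument of $H$ is continuous in $t$ and tends to $\infty$. Hence the cluster set along the schedule is exactly $\mathcal K$. □

The family $\mathbf h$ depends on the schedule only through a set $\Lambda$ that satisfies (19) and eventually contains the schedule. The choice
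$$\Lambda=\{(\mu,\eta)\in(0,1]^2:\ \eta\ge e^{-1/\mu},\ \mu\ge e^{-1/\eta}\}$$
covers all the schedules $\eta=c\mu^p$ with $c,p>0$.

Finally, saddle conjugacy is an order-reversing homeomorphism of $\mathcal S$, by (1). It takes $\mathcal P_{\mu,\eta}(\mathbf h)$ to $\mathcal P_{1/\mu,1/\eta}(\mathbf h^*)$; see [8, Corollary 3.4]. Applied to $\mathbf h^*$, the results above therefore also describe the behavior as $\mu,\eta\to\infty$, whenever the domains of the conjugates $h_i^*$ have a common point.

## References

[1] H. Attouch, D. Azé, and R. J-B Wets. Convergence of convex-concave saddle functions: applications to convex programming and mechanics. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 5:537–572, 1988.

[2] H. Attouch, J.-B. Baillon, and M. Théra. Variational sum of monotone operators. *J. Convex Anal.*, 1:1–29, 1994.

[3] S. Bartz, H.H. Bauschke, S.M. Moffat, and X. Wang. The resolvent average of monotone operators: dominant and recessive properties. *SIAM J. Optim.*, 26:602–634, 2016.

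[4] H.H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: basic theory. *SIAM J. Optim.*, 19:766–785, 2008.

[5] H.H. Bauschke, E. Matoušková, and S. Reich. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Anal.*, 56:715–738, 2004.

[6] P.L. Combettes and D.J. Cornejo. Variational analysis of proximal compositions and integral proximal mixtures. arXiv:2408.07235, 2024.

[7] D.J. Cornejo. Parametrized families of resolvent compositions. arXiv:2410.01090, 2024.

[8] R. Goebel. The proximal average for saddle functions and its symmetry properties with respect to partial and saddle conjugacy. Manuscript dated December 3, 2009.

[9] L. McLinden. Dual operations on saddle functions. *Trans. Amer. Math. Soc.*, 179:363–381, 1973.

[10] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

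[11] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] R.T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[13] S. Simons and C. Zălinescu. Fenchel duality, Fitzpatrick functions and maximal monotonicity. *J. Nonlinear Convex Anal.*, 6:1–22, 2005.

[14] T. Tsuchiya, B.F. Lourenço, M. Muramatsu, and T. Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696, 2019.
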